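# Sharp Limits on Schedule-Induced Error in Online Information Value Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—A base station (BS) that serves physical artificial intelligence (AI) agents can learn their global information value (IV), defined as a Shapley value, by online regression on the coalitions that it schedules. The scheduler then controls the data of its own estimator. In this paper, the largest error that the schedule alone can cause is characterized. For $N$ agents, at most $K$ agents per slot, and no exploration, this error is shown to be $\delta K^{N/2}e^{o(N)}$ as $K\to\infty$, up to an additive $O(\sqrt N)$. The law holds for every bounded task, with $\delta$ measuring its departure from additivity. For unrestricted coalitions, switching schedules exceed the regression target of every fixed policy by a factor of $\delta 2^{N-o(N)}$. In a vehicle platoon, all such targets are $O(N)$, yet switching among coalitions of at most three neighbors causes an exponential error. Finally, for every fixed exploration rate in $(0,1)$, the worst-case error is shown to be $2^{N/2}$ up to polynomial factors.

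## I. Introduction

Task-oriented networks give uplink resources to the agents whose observations matter most for inference. Singh, Saad, and Adjakplé [1] measure this importance by the Shapley value, which they call the global IV. Their BS estimates it by taking one stochastic gradient step per slot on the KernelSHAP loss [2], using the coalition received in that slot. They split the error into a tracking error, measured against the regression target of the current policy, and a sampling bias, which separates that target from the Shapley value. They bound the first term when the BS explores, and leave the second unquantified.

In this design, the samples are selected by the channel and the scheduler, and they can follow any pattern in time. This raises a basic question. *If the task never changes, the utilities are noiseless, and the estimate starts at the exact global IV, how far can the schedule push it?* One might expect the estimate to stay near the targets of the policies in use. We show that it need not, and we determine how far it can go.

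### A. Related Works

Guarantees for regression estimators of the Shapley value assume that the estimator designs its own sampling distribution [3], [4]. The work in [5] considers samples from a fixed external distribution, and [6] removes the effect of adaptive selection by importance weighting. These results do not cover the uncorrected update of [1].

For a fixed policy, the target is a weighted least-squares solution, and hence a convex combination of solutions of square subsystems [7]. Its size is therefore governed by inverses of 0/1 matrices. The largest possible entry of such an inverse is at most $N^{N/2}2^{1-N}$, and Alon and Vu [8] showed that it is at least $N^{N/2}2^{-(2+o(1))N}$. We show that this static theory does not bound the iterates.

For arbitrary schedules, the closest results concern projection and relaxation methods. Successive projections onto finitely many affine subspaces stay bounded [9], [10]. The perceptron cycling theorem [11] is the analogous statement for inequalities, and Amaldi and Hauser [12] made it quantitative in terms of the input data. Thus, neither boundedness nor the existence of an explicit bound is new. To our knowledge, however, the correct exponential growth rate was not known, nor was it known that switching can be exponentially worse than all fixed weightings of the same 0/1 equations.

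Our proofs borrow three ideas. Arguing over the subspaces spanned by the data goes back to the cycling theorem [11]. Our schedules resemble switched-capacitor voltage multipliers, in which Fibonacci gains are classical [13]. Turning a vector with little loss by many small-angle projections is a standard device, used for example in [14].

### B. Contributions

The main contribution of this paper is a sharp law for the error that scheduling can induce in the online global IV. Specifically:

- We bound the iterates under every schedule, using a potential that loses no constant factor per dimension.
- We show that the base $\sqrt K$ of this bound is asymptotically attained for *every* non-additive task.
- We separate fixed from switching schedules in a platoon. The former have linear targets and the latter cause exponential errors, even with exploration.
- We determine the exponential order of the worst-case sampling bias under the $\epsilon$-greedy rule of [1].

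Section II gives the model. Section III states the results, and Section IV illustrates them. Section V concludes, and the appendices contain the proofs.

## II. System Model

### A. Scheduling and Estimation Model

Consider agents $\mathcal N=\{1,\dots,N\}$ with $N\ge4$. A coalition $S$ has membership vector $k_S\in\{0,1\}^N$ and centered inference utility $U(S)$, with $U(\emptyset)=0$. We write $x(S)=k_S^\top x$, and $\|\cdot\|$ is the Euclidean norm. The unnormalized local IV is $\ell_n=U(\{n\})$, and the global IV $\Phi$ is the Shapley value of $U$.

The uplink can serve at most $K\le N-1$ agents per slot. A *schedule* is a sequence of nonempty coalitions of size at most $K$. On receiving $S$, Algorithm 1 of [1] replaces its estimate $\psi$ by

$$T_S\psi=\psi+\gamma_S\big(U(S)-\psi(S)\big)k_S,\qquad \gamma_S=\alpha\,\omega(S),\qquad \omega(S)=\frac{N-1}{\binom N{|S|}|S|(N-|S|)}. \tag{1}$$

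**Assumption 1.** *The utility is fixed, $|U(S)|\le1$ for all $S$, and the learning rate $\alpha\in(0,1]$ is constant.*

Consequently, $\|\Phi\|_\infty\le2$. We have $\omega(S)\le1/N$ for all proper nonempty $S$, and $\omega(S)\ge2/N^3$ when $|S|\le3$. In particular, $0<\gamma_S|S|\le1$. Hence, $T_S$ moves a point part of the way to the hyperplane $\psi(S)=U(S)$ and is nonexpansive. Expanding the square gives

$$\|T_Sx\|^2\le\|x\|^2+\gamma_S\big(U(S)^2-x(S)^2\big). \tag{2}$$

We measure redundancy or complementarity among the agents by

$$\delta=\max\big\{|U(A\cup A')-U(A)-U(A')| : A\cap A'=\emptyset,\ |A\cup A'|\le K\big\},$$

and we let $\delta_{12}=|U(\{1,2\})-U(\{1\})-U(\{2\})|$. The *schedule-induced error* $\mathcal E_K(U)$ is the supremum of $\|\psi_t-\Phi\|$ over all schedules and all $t$, when $\psi_0=\Phi$ and there is no exploration.

### B. Exploration and Fixed Policies

Under the $\epsilon$-greedy rule of [1], each slot is independently an exploration slot with probability $\epsilon$. Its coalition is then drawn from the uniform distribution $q_{\rm bal}$ on all proper nonempty coalitions. A *fixed policy* $q_{\rm sch}$ induces the distribution $q=\epsilon q_{\rm bal}+(1-\epsilon)q_{\rm sch}$. Its *target* $\psi^*$ minimizes

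$$J(\psi)=\mathbb E_{S\sim q}\big[\omega(S)(U(S)-\psi(S))^2\big],$$

and its sampling bias is $\|\psi^*-\Phi\|$. For $\epsilon=0$, we consider only policies with a unique minimizer. Summing over coalition sizes, as in [1], gives

$$\mathbb E_{\rm bal}[\omega k_Sk_S^\top]=\mu_0I+\nu\mathbf 1\mathbf 1^\top,\qquad \mathbb E_{\rm bal}[\omega]=2H\mu_0,\qquad \mu_0=\frac{N-1}{N(2^N-2)}, \tag{3}$$

where $\nu\ge0$ and $H=\sum_{j<N}1/j$. The following consequence of [7] is our benchmark.

**Proposition 1.** *For every $\epsilon\in[0,1]$, every fixed policy has $\|\psi^*\|_\infty\le8N\cdot N^{N/2}2^{-N}$. If $q_{\rm sch}$ is supported on sets of consecutive agents, then $\|\psi^*\|_\infty\le4N$.*

*Proof.* See Appendix A.

## III. Limits on the Schedule-Induced Error

### A. Arbitrary Schedules

We state the upper bound for general integer data.

**Theorem 1.** *Let $\beta\ge1$ and $u\ge0$. Suppose that $x_{t+1}=x_t+s_ta_t$ in $\mathbb R^N$, where $a_t\in\mathbb Z^N\setminus\{0\}$, $\|a_t\|\le\beta$, and $s_t\ge0$. Suppose also that $a_t^\top x_{t+1}\le u$ whenever $s_t>0$. Then, for all $t$,*

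$$\|x_t\|^2\le\|x_0\|^2+u^2N^2\beta^{2(N-1)}.$$

*In particular, (1) satisfies $\|\psi_t\|^2\le\|\psi_0\|^2+N^2K^{N-1}$ under every schedule.*

*Proof.* See Appendix B.

Theorem 1 shows that the estimate stays bounded without exploration. The bound continues to hold when the utilities in $[-1,1]$ and the learning rates in $(0,1]$ vary arbitrarily over time. With $u=\beta^2$, it also covers the perceptron. Our main result is that its growth rate is attained, whatever the task.

**Theorem 2.** *There are absolute constants $C$ and $K_0$ such that, for $K_0\le K\le N-1$ and every $U$ and $\alpha$ satisfying Assumption 1,*

$$\delta\,K^{N/2}\exp\!\big(-CNK^{-1/4}\ln K\big)\ \le\ \mathcal E_K(U)\ \le\ \delta\,NK^{(N+1)/2}+6\sqrt N .$$

*The lower bound holds from every initial estimate.*

*Proof.* See Appendix C.

Theorem 2 shows that the worst error grows by a factor of $(1+o(1))\sqrt K$ per agent. The task enters only through $\delta$, and reducing the learning rate does not help. For $K=N-1$, the error reaches $\delta N^{N/2}e^{-o(N)}$. By Proposition 1, this is $\delta2^{N-o(N)}$ times larger than the target of any fixed policy.

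The schedule behind the theorem alternates two operations. First, it spreads a discrepancy $R$ held by one agent over nearly $K$ agents, while almost preserving the Euclidean norm. Each of them then holds about $R/\sqrt K$. Second, it transfers their sum, about $R\sqrt K$, to a new agent. The same agents are reused at many stages, which requires switching in time.

### B. Platoon Schedules

Suppose that the agents are vehicles in a line and that the BS serves consecutive vehicles. Let $f_1=f_2=1,f_3=2,\dots$ be the Fibonacci numbers.

**Theorem 3.** *Let $\psi_0=\Phi$, and restrict the scheduler to sets of at most three consecutive agents.*

1. *If $\epsilon=0$, the supremum of $\|\psi_t\|_\infty$ over schedules and slots is at least $\delta_{12}f_{N-1}/2$.*
2. *For every fixed $\epsilon\in(0,1)$, some scheduler reaches $\|\psi_t\|_\infty\ge\delta_{12}(1.05)^N/10-1$ with probability $1-o(1)$ as $N\to\infty$.*

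*Proof.* See Appendix D.

In every slot of the second construction, the target of the current policy has entries of magnitude at most $4N$, by Proposition 1. Hence, the estimate moves exponentially far from the convex hull of all the targets that it tracks. This is consistent with Corollary 1 of [1], whose drift term contains the factor $(\epsilon\mu_0)^{-2}$, of order $4^N$. Theorem 3 shows that exponentially large tracking errors do occur.

### C. Effect of Exploration

Let $\lambda\approx1.4656$ be the real root of $\lambda^3=\lambda^2+1$, and note that $\lambda>\sqrt2$.

**Theorem 4.** *Let $\epsilon\in(0,1)$. Every scheduler, including one that adapts to the past, satisfies*

$$\mathbb E\|\psi_t\|^2\le\max\Big\{\|\psi_0\|^2,\ \frac{2^N-2}{\epsilon(N-1)}\Big\}.$$

*Conversely, for every $U$ there is a fixed policy on coalitions of size at most three such that $\mathbb E\psi_t\to\psi^*$ and*

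$$\|\psi^*\|\ge\frac{\delta_{12}}{28}\min\{\Lambda,\lambda^N\}-1,\qquad \Lambda=\frac1{12N^3}\sqrt{\frac{(1-\epsilon)(2^N-2)}{\epsilon}} .$$

*Proof.* See Appendix E.

For fixed $\epsilon$ and $\delta_{12}>0$, the worst-case sampling bias is therefore $2^{N/2}$ up to polynomial factors. This remains true if the BS explores in 99% of the slots. The reason is that a uniformly drawn coalition has about $N/2$ members, and (1) gives it an exponentially small weight.

Finally, two simple conditions exclude exponential errors.

**Proposition 2.** *The following hold for the update (1).*

1. *If every received coalition has at most two agents, then $\|\psi_t\|_\infty\le N+\|\psi_0\|_1$.*
2. *If $\|\psi_0\|_\infty\le1$ and every received coalition contains only agents with nonnegative current estimates, then $\|\psi_t\|_\infty\le1$.*

*Proof.* See Appendix F.

## IV. Numerical Examples and Analysis

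Consider a target that every vehicle can see, so that $U(S)=1$ for all nonempty $S$. Then $\Phi_n=1/N$ and $\delta_{12}=1$. Table I evaluates the proved bounds for a platoon with $\epsilon=0$ and $\psi_0=\Phi$.

**Table I. Worst-case magnitude of an entry.**

| $N$ | Iterates, $K=2$ | Fixed targets, any $K$ | Iterates, $K=3$ |
|---|---|---|---|
| 20 | at most 21 | at most 80 | between $2.0\times10^3$ and $6.9\times10^5$ |
| 30 | at most 31 | at most 120 | between $2.5\times10^5$ and $2.5\times10^8$ |
| 40 | at most 41 | at most 160 | between $3.1\times10^7$ and $8.1\times10^{10}$ |

The transition occurs at three agents per slot. The experiments in [1] have three agents in total, so their proper coalitions are singletons and pairs, and the effect cannot appear.

These are worst-case, long-run results. By (2), $\|\psi_t\|^2\le\|\psi_0\|^2+\alpha t/N$, so an exponential error needs exponentially many slots. We do not claim that typical fading, or the trained policy of [1], produces our schedules. The results show that a polynomial guarantee for all times must restrict the scheduler or modify the update. Proposition 2 suggests one modification, namely to skip the update whenever a received agent has a negative estimate. This keeps the estimate bounded, although it does not remove the bias.

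## V. Conclusion

In this paper, we have determined how far scheduling can move the online estimate of the global IV. Without exploration, the worst error grows by a factor of $(1+o(1))\sqrt K$ per agent for every non-additive task, and switching can be exponentially worse than every fixed policy. With a fixed exploration rate, the worst-case factor is $\sqrt2$. The polynomial factor in Theorem 4 and the exact growth rate for fixed $K$ remain open. For $K=3$, our bounds place that rate between $(1+\sqrt5)/2$ and $\sqrt3$.

## Appendix A: Proof of Proposition 1

We use the following result [7]. If $A$ has full column rank $N$, the least-squares solution of $Ax=b$ with positive weights is a convex combination of the points $A_I^{-1}b_I$. Here, $I$ ranges over the sets of $N$ linearly independent rows.

Let $\psi^{\rm bal}$ be the target for $\epsilon=1$. Least-squares fitting is an orthogonal projection, so (3) gives

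$$\mu_0\|\psi^{\rm bal}\|^2\le\mathbb E_{\rm bal}[\omega\,\psi^{\rm bal}(S)^2]\le\mathbb E_{\rm bal}[\omega U^2]\le2H\mu_0 .$$

Up to an additive constant, the exploration part of $J$ equals

$$\epsilon\mu_0\|\psi-\psi^{\rm bal}\|^2+\epsilon\nu\big(\mathbf 1^\top\psi-\mathbf 1^\top\psi^{\rm bal}\big)^2.$$

Thus, $\psi^*$ solves a weighted least-squares problem whose rows are among the scheduled coalitions, the singletons, and $\mathcal N$. Every $b_I$ satisfies

$$\|b_I\|_1\le N+2\|\psi^{\rm bal}\|_1\le N+2\sqrt{2NH}\le4N.$$

Since $|\det A_I|\ge1$, the entries of $A_I^{-1}$ are bounded by the minors of order $N-1$. Hadamard's bound for 0/1 matrices shows that these are at most $N^{N/2}2^{1-N}$ in absolute value. If every row has consecutive ones, the matrix is totally unimodular and the minors lie in $\{0,\pm1\}$. ∎

## Appendix B: Proof of Theorem 1

Let $\mathcal A$ be the finite set of nonzero integer vectors of norm at most $\beta$. A *flat* is a subspace spanned by a subset of $\mathcal A$, and $P_F$ denotes the orthogonal projection onto a flat $F$.

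For a flat of dimension $j$, let $\operatorname{vol}F$ be the smallest $j$-dimensional volume of a parallelepiped spanned by a basis of $F$ taken from $\mathcal A$. Set $\operatorname{vol}\{0\}=1$. Gram determinants of independent integer vectors are positive integers, so $1\le\operatorname{vol}F\le\beta^j$. Define

$$r_F=\frac{uj\beta^{j-1}}{\operatorname{vol}F},\qquad V_F(x)=\|x-P_Fx\|^2+r_F^2,\qquad V=\max_FV_F .$$

Since $V_{\{0\}}(x)=\|x\|^2$, we have

$$\|x\|^2\le V(x)\le\|x\|^2+u^2N^2\beta^{2(N-1)}.$$

It therefore suffices to show that $V(x_{t+1})\le V(x_t)$.

For $a\in\mathcal A\setminus F$, put $F'=F+\mathbb Ra$, $a^\perp=a-P_Fa$, and $d=\|a^\perp\|$. Appending $a$ to a minimizing basis of $F$ gives $\operatorname{vol}F'\le d\operatorname{vol}F$. Hence,

$$d\,r_{F'}\ge\frac{u(j+1)\beta^j}{\operatorname{vol}F}\ge\beta r_F+u. \tag{4}$$

We claim that if $V_F(y)=V(y)$ and $a^\top\nabla V_F(y)>0$ for some $a\in\mathcal A$, then $a^\top y\ge u$.

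The derivative equals $2z$, where $z=(a-P_Fa)^\top y$. Thus, $z>0$ and $a\notin F$. The inequality $V_F(y)\ge V_{\{0\}}(y)$ gives $\|P_Fy\|\le r_F$. The inequality $V_F(y)\ge V_{F'}(y)$ gives $z^2/d^2\ge r_{F'}^2-r_F^2$. Let $p=\|P_Fa\|$, so that $p^2+d^2\le\beta^2$. By (4),

$$z^2\ge(\beta r_F+u)^2-d^2r_F^2\ge(pr_F+u)^2 .$$

Therefore, $a^\top y=z+(P_Fa)^\top P_Fy\ge z-pr_F\ge u$, which proves the claim.

If $s_t>0$, every interior point $y$ of the segment from $x_t$ to $x_{t+1}$ has $a_t^\top y<u$. On this segment, $V$ is continuous and piecewise quadratic. By the claim, its derivative is nonpositive on each piece. Hence, $V(x_{t+1})\le V(x_t)$.

For (1), take $a_t=\pm k_S$ with the sign of $U(S)-\psi_t(S)$. Because $\gamma_S|S|\le1$, the step does not cross the hyperplane $\psi(S)=U(S)$. Thus, $a_t^\top\psi_{t+1}\le|U(S)|$, and we may take $u=1$ and $\beta=\sqrt K$. ∎

## Appendix C: Proof of Theorem 2

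*Upper bound.* Adding agents one at a time gives $|U(S)-\ell(S)|\le K\delta$ for $|S|\le K$. The vector $\psi_t-\ell$ follows (1) with utility $U(S)-\ell(S)$. Theorem 1 with $u=K\delta$ then gives

$$\|\psi_t-\ell\|\le\|\Phi-\ell\|+\delta NK^{(N+1)/2}.$$

The upper bound follows because $\|\Phi-\ell\|\le3\sqrt N$.

*Reachable sets.* From now on, a flat is a subspace spanned by membership vectors of coalitions of size at most $K$. An *$F$-schedule* is a finite schedule whose membership vectors lie in $F$. It leaves $\psi-P_F\psi$ unchanged, and its action on $P_F\psi$ does not depend on that component.

Let $\mathcal R(F)$ be the set of points of $F$ that $F$-schedules can approach arbitrarily closely from every starting point in $F$. This set is closed and invariant under $F$-schedules. Put $\mathcal D(F)=\mathcal R(F)-\mathcal R(F)$, which is symmetric about the origin. We need two rules.

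**(R1)** *The set $\mathcal R(F)$ is nonempty. If $X\subseteq F$ is a flat and $v\in\mathcal D(F)$, then $v-P_Xv\in\mathcal D(F)$.*

To prove this, cycle through coalitions $S_1,\dots,S_j$ whose vectors form a basis of $X$. Each map $I-\gamma_Sk_Sk_S^\top$ fixes the vectors orthogonal to $k_S$ and strictly shortens all others. The linear part of one cycle is therefore a strict contraction on $X$ and the identity on $X^\perp$. Repeated cycles converge to the orthogonal projection onto

$$\{\psi:\psi(S_i)=U(S_i),\ i\le j\}.$$

This affine projection preserves $\mathcal R(F)$, and its linear part is $I-P_X$. For $X=F$, it is constant on $F$, which proves nonemptiness.

**(R2)** *Let $|S|\le K$, $a=k_S\notin F$, $a^\perp=a-P_Fa$, and $d=\|a^\perp\|$. If $v\in\mathcal D(F)$, then $v(S)\,a^\perp/d^2\in\mathcal D(F+\mathbb Ra)$.*

To prove this, fix $x,y\in\mathcal R(F)$ and $\eta>0$. Write a point of $F+\mathbb Ra$ as $\psi=P_F\psi+za^\perp/d^2$. Use an $F$-schedule to bring $P_F\psi$ within $\eta$ of $x$, and then schedule $S$ once. This maps $z$ to

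$$z+\gamma_Sd^2\big(U(S)-x(S)+\xi-z\big),\qquad|\xi|\le\sqrt K\eta .$$

Since $0<\gamma_Sd^2\le1$, enough repetitions bring $z$ within $2\sqrt K\eta$ of $U(S)-x(S)$. A final $F$-schedule brings $P_F\psi$ near $y$. Hence,

$$y+\big(U(S)-x(S)\big)a^\perp/d^2\in\mathcal R(F+\mathbb Ra).$$

Subtracting two such points with the same $y$ proves the rule.

*Initial discrepancy.* Assume that $\delta>0$, and let $A,A'$ attain it. Set

$$b=\lceil K^{1/4}\rceil,\qquad m=\lfloor K/b\rfloor-6,\qquad L=(m+1)b .$$

Then $K-6b\le L\le K$. For large $K_0$, we also have $b\ge2$, $m\ge1$, and $b<\sqrt L$.

Cut each of $A$, $A'$, and $\mathcal N\setminus(A\cup A')$ into *blocks* of size $b$ and fewer than $b$ leftover singletons. Call all these pieces *cells*, and let $F_0$ be the span of their membership vectors. There are at least $N/b-3\ge m+3$ blocks.

By the proof of (R1), $\mathcal R(F_0)$ contains a point with $\psi(A)=U(A)$. It also contains a point with $\psi(A')=U(A')$ and $\psi(A\cup A')=U(A\cup A')$. Their difference $v_0\in\mathcal D(F_0)$ satisfies $|v_0(A)|=\delta$. Hence, some cell $Q_0$ has $|v_0(Q_0)|\ge\delta/K$.

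Choose $b-1$ agents from each block and list them as $n_1,\dots,n_M$, with $n_1\notin Q_0$. Then $M\ge N-N/b-3b$. With $e_n$ denoting the unit vectors, put $F_i=F_{i-1}+\mathbb Re_{n_i}$. Note that $F_M=\mathbb R^N$.

*Transfer to a new agent.* Let $Q$ be a union of cells with $n_i\notin Q$ and $|Q|<K$. We claim that

$$v\in\mathcal D(F_{i-1})\quad\Longrightarrow\quad v(Q)\,e_{n_i}\in\mathcal D(F_i). \tag{5}$$

Let $Z$ consist of the agents in the block of $n_i$ other than $n_1,\dots,n_i$. This set is nonempty, $Z\cup\{n_i\}$ is disjoint from $Q$, and every vector of $F_{i-1}$ is constant on $Z\cup\{n_i\}$. Apply (R1) with the span of $k_{Z\cup\{n_i\}}\in F_{i-1}$. This makes $v_{n_i}=0$ and leaves $v(Q)$ unchanged.

Now apply (R2) with $S=Q\cup\{n_i\}$. Here $v(S)=v(Q)$ and

$$a^\perp=e_{n_i}-\frac{k_{Z\cup\{n_i\}}}{|Z|+1},\qquad\frac{a^\perp}{d^2}=e_{n_i}-\frac{k_Z}{|Z|}.$$

Since $k_Z\in F_i$, rule (R1) removes the last term. This proves (5). In particular, $R_1e_{n_1}\in\mathcal D(F_1)$ for some $R_1\ge\delta/K$.

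*Spreading with little loss.* Suppose that $R_ie_{n_i}\in\mathcal D(F_i)$, with $R_i>0$ and $i<M$. Choose blocks $B_0,\dots,B_m$ that contain neither $n_i$ nor $n_{i+1}$. Define

$$E=\operatorname{span}(e_{n_i},k_{B_0},\dots,k_{B_m})\subseteq F_i,\qquad h=\sum_{l=1}^mk_{B_l}-k_{B_0},$$

so that $\|h\|^2=L$. For $0\le j\le m$, let $X_j$ be the flat spanned by the coalitions

$$B_0\cup B_l\quad(1\le l\le m)\qquad\text{and}\qquad\{n_i\}\cup B_1\cup\dots\cup B_j .$$

These coalitions have size at most $K$. Their $m+1$ vectors are independent, lie in $E$, and are orthogonal to $w_j=h-jb\,e_{n_i}$. Since $\dim E=m+2$, the map $I-P_{X_j}$ acts on $E$ as the projection onto the line $\mathbb Rw_j$.

Apply (R1) to $R_ie_{n_i}$ with $X_m,X_{m-1},\dots,X_0$ in turn. All the lines lie in the plane spanned by $h$ and $e_{n_i}$. The line $\mathbb Rw_j$ makes the angle $\theta_j=\arctan(jb/\sqrt L)$ with $h$, and the starting line makes the angle $\theta_{m+1}=\pi/2$.

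Consecutive angles differ by at most $b/\sqrt L$. For the last pair, this follows from $\pi/2-\theta_m\le\sqrt L/(mb)$ and $L\le mb^2$. The differences sum to $\pi/2$, so

$$\prod_{j=0}^m\cos(\theta_{j+1}-\theta_j)\ge1-\frac12\sum_{j=0}^m(\theta_{j+1}-\theta_j)^2\ge1-\frac b{\sqrt L}.$$

We obtain a multiple of $h$ in $\mathcal D(F_i)$ whose norm is at least $(1-b/\sqrt L)R_i$. Take $Q=B_1\cup\dots\cup B_m$, for which $h(Q)=L-b$. By (5), $R_{i+1}e_{n_{i+1}}\in\mathcal D(F_{i+1})$ for some $R_{i+1}\ge gR_i$, where

$$g=\Big(1-\frac b{\sqrt L}\Big)\frac{L-b}{\sqrt L}=\sqrt K\,\big(1-O(K^{-1/4})\big).$$

*Conclusion.* The set $\mathcal R(\mathbb R^N)$ has diameter at least $\delta g^{M-1}/K$. One of its points is therefore at least half that far from $\Phi$, and it can be approached from every initial estimate. Since $N-M=O(NK^{-1/4})$,

$$\ln\frac{g^{M-1}}{2K}\ge\frac N2\ln K-O\big(NK^{-1/4}\ln K\big).$$

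This proves the lower bound. ∎

## Appendix D: Proof of Theorem 3

Let $\Pi_S$ be the orthogonal projection onto the hyperplane $\psi(S)=U(S)$. Scheduling $S$ for $\tau$ slots gives

$$T_S^\tau x=\Pi_Sx+(1-\gamma_S|S|)^\tau(x-\Pi_Sx). \tag{6}$$

We first work with exact projections. Fix $k\ge1$ and define the following sequences, read from left to right, where an exponent denotes repetition:

$$W_1^\pm=\{1\},\qquad W_2^+=\{2\},\qquad W_2^-=\{2\},\big(\{1\},\{1,2\}\big)^k,$$

$$W_n^\pm=\{n\},\big(W_{n-1}^\mp,\,W_{n-2}^\mp,\,\{n-2,n-1,n\}\big)^k\qquad(n\ge3).$$

By induction, $W_n^\pm$ involves only agents $1,\dots,n$, and it leaves coordinate $n$ at a value $y_n^\pm$ that does not depend on the starting point. Indeed, its first projection sets $\psi_n=\ell_n$. For $n\ge3$, each repetition then applies

$$\psi_n\mapsto\tfrac23\psi_n+\tfrac13\big(U(\{n-2,n-1,n\})-y_{n-1}^\mp-y_{n-2}^\mp\big).$$

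In $W_2^-$, each repetition applies $\psi_2\mapsto\frac12\psi_2+\frac12(U(\{1,2\})-\ell_1)$. Hence, the gaps $g_n=y_n^+-y_n^-$ satisfy

$$g_1=0,\qquad|g_2|=(1-2^{-k})\delta_{12},\qquad g_n=\big(1-(2/3)^k\big)(g_{n-1}+g_{n-2}).$$

As $k\to\infty$, we have $|g_N|\to\delta_{12}f_{N-1}$. One of $|y_N^\pm|$ is at least $|g_N|/2$. By (6), each projection can be approximated arbitrarily well, which proves the first claim.

For the second claim, take $k=3$. Since $\frac{19}{27}(\frac45+\frac{16}{25})>1$, induction from $n=2,3$ gives $|g_n|\ge\delta_{12}(5/4)^n/4$ for $n\ge2$. The length of $W_n^\pm$ is at most $4^n$, because $4+3\cdot4^{n-1}+3\cdot4^{n-2}\le4^n$ for $n\ge3$.

Let $n=\lfloor N/4\rfloor$, and choose the sign for which $|y_n^\pm|\ge|g_n|/2$. Then $|y_n^\pm|\ge\delta_{12}(1.05)^N/10$, and at most $2^{N/2}$ projections are used. Inequality (2) also holds with $\gamma_S$ replaced by $1/|S|$. Hence, the exact trajectory has norm $O(2^{N/4})$ throughout.

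Replace each projection by $\tau=\lceil N^4/\alpha\rceil$ slots, so that the factor in (6) is at most $e^{-N}$. By nonexpansiveness, the resulting *reference trajectory* ends within $O(2^{3N/4}e^{-N})$ of the exact one. It also has norm $O(2^{N/4})$ throughout.

The scheduler plays the next coalition of this list in each slot that is not an exploration slot. Such slots do not increase the distance to the reference trajectory. An exploration slot with coalition $S$, at reference point $x$, increases that distance by at most

$$\|T_Sx-x\|\le\alpha\,\omega(S)N(1+\|x\|).$$

By (3), the mean of this quantity is $O(\alpha N^22^{-3N/4})$. The expected number of exploration slots before the list ends is at most $2^{N/2}\tau\epsilon/(1-\epsilon)$. The expected final distance is therefore $O(N^62^{-N/4})$ for fixed $\epsilon$. Markov's inequality completes the proof. ∎

## Appendix E: Proof of Theorem 4

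Take expectations in (2), and keep the negative term only in exploration slots. Using (3) and $\omega\le1/N$, we obtain

$$\mathbb E\|\psi_{t+1}\|^2\le(1-\alpha\epsilon\mu_0)\,\mathbb E\|\psi_t\|^2+\alpha/N .$$

The upper bound follows by induction.

For a fixed policy, let $G=\mathbb E_q[\omega k_Sk_S^\top]$. Then $0\prec\alpha G\preceq I$ and $\mathbb E\psi_{t+1}-\psi^*=(I-\alpha G)(\mathbb E\psi_t-\psi^*)$. Hence, $\mathbb E\psi_t\to\psi^*$.

If $\Lambda<\lambda^2$, the claimed lower bound is negative because $\delta_{12}\le3$. Otherwise, let $m\ge2$ be the largest integer with $m\le N$ and $\lambda^m\le\Lambda$. Consider the first $m$ of the coalitions

$$S_1=\{1\},\quad S_2=\{2\}\text{ or }\{1,2\},\quad S_3=\{2,3\},\quad S_n=\{n-3,n-1,n\}\quad(n\ge4).$$

For either choice of $S_2$, the equations $x(S_n)=U(S_n)$ form an $m\times m$ unit lower triangular system with matrix $A$. Forward substitution gives $|(A^{-1})_{ij}|\le\lambda^{i-j}$ for $i\ge j$. All absolute row and column sums of $A^{-1}$ are thus at most $3\lambda^m$, and so is its operator norm.

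The difference $v$ of the two solutions satisfies $v_1=0$, $|v_2|=\delta_{12}$, $v_3=-v_2$, and $v_n=-v_{n-1}-v_{n-3}$. Its signs alternate, so $|v_n|\ge\delta_{12}\lambda^{n-4}$ for $n\ge2$. We can therefore choose $S_2$ so that the solution satisfies $\|x\|\ge\delta_{12}\lambda^{m-4}/2$.

Let $q_{\rm sch}$ be uniform on $S_1,\dots,S_m$, and let $y$ consist of the first $m$ coordinates of $\psi^*$. Suppose first that $\|x\|\ge1$. Extend $x$ by zeros. Since $x$ fits every scheduled coalition exactly,

$$\frac{2(1-\epsilon)}{N^4}\|A(y-x)\|^2\le J(\psi^*)\le J(x)\le2\epsilon H\mu_0\big(1+\sqrt N\|x\|\big)^2\le\frac{8\epsilon N^2}{2^N-2}\|x\|^2 .$$

It follows that $\|y-x\|\le\lambda^m\|x\|/(2\Lambda)\le\|x\|/2$, and hence $\|\psi^*\|\ge\|x\|/2$.

Thus, whether or not $\|x\|\ge1$,

$$\|\psi^*\|\ge\|x\|/2-1\ge\delta_{12}\lambda^{m-4}/4-1.$$

Finally, $\lambda^{m+1}\ge\min\{\Lambda,\lambda^N\}$ and $\lambda^5<7$, which gives the claim. ∎

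## Appendix F: Proof of Proposition 2

For the first claim, let $h_s=\sum_{i=1}^s(N+1-i)$ and

$$V(x)=\max_{\sigma\in\{0,\pm1\}^N}\big(\sigma^\top x-h_{\|\sigma\|_1}\big).$$

Then $\|x\|_\infty-N\le V(x)\le\|x\|_1$. Suppose that $\sigma$ attains the maximum at $y$, and let $s=\|\sigma\|_1$. Changing one entry of $\sigma$ shows that $y_i\ge N+1-s$ when $\sigma_i=1$, and that $|y_j|\le N-s$ when $\sigma_j=0$.

If $|S|\le2$ and $\sigma(S)>0$, then $S$ contains an index with $\sigma_i=1$ and none with $\sigma_j=-1$. Hence, $y(S)\ge1$. By symmetry, $\sigma(S)<0$ implies $y(S)\le-1$. The segment argument of Appendix B now shows that $V$ never increases, which proves the claim.

For the second claim, suppose that $\|\psi\|_\infty\le1$ and that $\psi\ge0$ on $S$. For $n\in S$, we have $\psi_n\le\psi(S)\le\psi_n+|S|-1$. Therefore,

$$-1\le(1-\gamma_S)\psi_n-\gamma_S|S|\le(T_S\psi)_n\le(1-\gamma_S)\psi_n+\gamma_S\le1 .$$

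The other coordinates do not change. ∎
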